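# Multilevel Modeling and the Price of Ignoring Sunk Costs in Risk-Averse Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested risk measures and multilevel optimization constraints are two ways to make a risk-averse multistage model time consistent. In both, each recourse problem evaluates only the costs still to come. A decision maker who cares about the distribution of total cost generally loses something by disregarding costs already incurred. This paper determines, for expected disutility, when that loss is bounded independently of the horizon.

We consider finite problems with nonnegative costs and any convex disutility $\varphi$ that vanishes exactly at zero. The *price* of $\varphi$ is the least factor by which costs must be reduced so that, in every problem, some Markov policy does as well as the best history-dependent policy did before the reduction. We show that the price is polynomially equivalent to an explicit growth index of $\varphi$. Whenever it is finite, one law-invariant multilevel model, whose recourse objective is a smoothed and rescaled copy of $\varphi$, achieves a factor polynomial in the price.

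The answer is not monotone in the growth of $\varphi$. The price is infinite for every power $s^p$ with $p>1$, finite for $s\exp(s^a)$ with $0<a\le1$, and infinite again for $a>1$. A corresponding criterion holds for coherent risk measures equivalent to an Orlicz norm. In particular, Markov policies have no horizon-independent approximation ratio for the second moment of total cost, or for the mean-semideviation of any order greater than one.

## 1 Introduction

The simplest way to express risk aversion in a multistage model is to evaluate the distribution of total cost. This approach conflicts with time consistency. Among law-invariant coherent risk measures, only the expected value and the worst outcome decompose into law-invariant one-step measures (Shapiro 2012). Giving up coherence adds essentially just the entropic family (Kupper and Schachermayer 2009). The usual remedy is to replace the desired objective with a nested one (Ruszczyński 2010).

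Eckstein, Eskandani, and Fan (2014) proposed a different remedy, in the tradition of Strotz (1955). The modeler chooses the objective of each recourse problem freely, and constraints require the later parts of a plan to be optimal for the later problems. They proved that such models are weakly time consistent and can be $\mathcal{NP}$-hard. In their three-stage experiments, the resulting plans had lower total-cost risk than those of nested models. Their work leaves open how good such plans are over long horizons, and how the freedom to choose recourse objectives should be used.

Both remedies ignore sunk costs. If two histories lead to the same recourse problem, the model has no reason to treat them differently, so its performance is limited by that of the best Markov policy. This limitation is harmless for linear and exponential disutility (Howard and Matheson 1972). For other objectives, optimal policies generally track accumulated cost (Bäuerle and Rieder 2014), and Markov policies can be strictly suboptimal (Mannor and Tsitsiklis 2013, Wang et al. 2026). One can instead let the conditional risk measures depend on the history or on a previously computed policy (Pflug and Pichler 2016, Shapiro and Li 2026), but the recourse objectives are then no longer given by a fixed distribution-based rule.

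The closest quantitative work is by Iancu, Petrik, and Subramanian (2015), who study multiplicative comparisons between static and nested coherent risk measures for nonnegative costs on a given scenario tree. Kleinberg, Oren, and Raghavan (2016) bound the cost ratio of a planner who anticipates its own present bias. We know of no earlier result deciding whether Markov policies lose only a bounded factor, even for the second moment of total cost.

This paper settles that question for every convex disutility vanishing exactly at zero, in finite problems with nonnegative costs. Theorem 6 gives a single integral condition that is necessary and sufficient for a horizon-independent bound. When the condition holds, a multilevel model using the same law-invariant objective at every stage attains such a bound. When it fails, no Markov policy does, even one tailored to the problem.

Four regimes appear as the disutility grows faster. For disutilities that are linear near zero, they are illustrated by the following cases.

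| $\varphi(s)$ for large $s$ | Price |
|---|---|
| $s\exp((\log s)^a)$, $0<a<1$ | finite |
| $s^p$, $p>1$; or $s\exp((\log s)^a)$, $a\ge1$ | infinite |
| $s\exp(s^a)$, $0<a\le1$ | finite |
| $s\exp(s^a)$, $a>1$ | infinite |

Section 2 gives the setting and states the theorem. Section 3 proves the guarantee for multilevel models. Section 4 constructs two classes of problems in which a Markov policy cannot reliably pay a cost just once, and Section 5 combines them across cost scales to prove the lower bound. Section 6 treats examples and coherent risk measures, and Section 7 discusses implications and limitations.

## 2 Disutility Functions and Problem Setting

### 2.1 Decision problems and policies

**Definition 1** (DECISION PROBLEM) *A* decision problem *has a finite set of states, one of which is initial and some of which are terminal. Each nonterminal state has a finite nonempty set of actions. Each action has a nonnegative cost and a probability distribution for the next state. The graph of possible transitions is acyclic.*

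By numbering the states in topological order and inserting cost-free waiting states, we may assume that every state belongs to one time stage. Driving the transitions by independent random variables then gives a multistage stochastic program on a finite probability space.

A *policy* assigns an action to every history ending at a nonterminal state. It is *Markov* if the action depends only on that state. Since states determine stages, Markov policies may depend on time. We write $S^\pi$ for the total cost under policy $\pi$. No state is visited twice, so a randomized Markov policy is a mixture of deterministic Markov policies and cannot achieve a lower expected disutility than the best of them. The same holds for general policies, so we consider only deterministic ones.

### 2.2 Multilevel models

**Definition 2** (MULTILEVEL SOLUTION) *Let $u:[0,\infty)\to[0,\infty)$. A policy $\pi$* solves the multilevel model with recourse disutility $u$ *if, after every history, its action minimizes the expected value of $u(\text{current cost}+\text{all later costs})$, given that later actions follow $\pi$.*

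In the notation of Eckstein et al. (2014), the recourse objectives are
$$\rho_{\tau,T}(Z_\tau,\dots,Z_T)=\mathbb E[u(Z_\tau+\dots+Z_T)\mid\mathcal F_\tau],$$
which are law invariant. Their formulation lets earlier stages resolve ties. Its optimal plans satisfy Definition 2 once optimal recourse solutions are filled in at unreached histories. Our guarantee will hold however ties are resolved.

More generally, suppose that the recourse objective at each state depends only on that state and on the remaining costs. Backward induction then produces a Markov solution. Thus a lower bound for Markov policies applies to any guarantee covering all solutions of such a model, whether nested or multilevel.

### 2.3 The price of ignoring sunk costs

**Definition 3** (DISUTILITY) *A* disutility *is a function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ whose average slope $m(s)=\varphi(s)/s$ is positive and nondecreasing on $(0,\infty)$.*

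Every nonnegative convex function vanishing exactly at zero is a disutility. The definition implies that
$$\varphi(as)\ge a\varphi(s)\quad(a\ge1),\qquad \varphi(s+t)\ge\varphi(s)+\varphi(t).\tag{1}$$

**Definition 4** (PRICE) *The* price *$\Pi(\varphi)\in[1,\infty]$ is the infimum of the numbers $C\ge1$ such that every decision problem satisfies*
$$\min_{\pi\text{ Markov}}\mathbb E\,\varphi(S^\pi/C)\le\min_\pi\mathbb E\,\varphi(S^\pi).$$

For $\varphi(s)=s^p$, this is the worst ratio between the $L^p$ norms achievable by the two classes of policies. With only $T$ stages, the factor $C=T$ always suffices. Indeed, the stage costs satisfy $\varphi(S/T)\le\sum_t\varphi(Z_t)\le\varphi(S)$, and a Markov policy minimizes the expectation of the middle expression. The question is whether the dependence on $T$ can be removed.

### 2.4 A growth index

All logarithms are natural, and $[x]_+=\max\{x,0\}$. For $K\ge2$ and $r>0$, let
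$$h_K(r)=\sup_{t>0}\frac1t\left[\log\frac{m(t)}{K\,m(r)}\right]_+ .$$
This is the least rate $h\in[0,\infty]$ for which $m(t)\le K m(r)e^{ht}$ for all $t>0$. It is nonincreasing in both $r$ and $K$.

**Definition 5** (GROWTH INDEX) *The* growth index *$\kappa(\varphi)\in[2,\infty]$ is the infimum of the numbers $K\ge2$ such that*
$$\int_0^s h_K(r)\,dr\le K\log\frac{\varphi(Ks)}{\varphi(s)}\qquad\text{for all }s>0.\tag{2}$$

If (2) holds for $K$, it holds for every larger number.

We also need a smoothed version of $\varphi$. Let $w(2^i)=m(2^i)$ for $i\in\mathbb Z$, let $\log w$ be affine on each interval $[2^{i-1},2^i]$, and set
$$\tilde\varphi(s)=\int_0^s w(x)\,dx.$$
The function $w$ is nondecreasing, so $\tilde\varphi$ is convex. Since $w(x)\ge m(x/2)$, we have
$$\tilde\varphi(s)\ge(s/2)\,m(s/4)=2\varphi(s/4).\tag{3}$$

**Theorem 6** *Every disutility $\varphi$ satisfies*
$$10^{-4}\,\kappa(\varphi)^{1/2}\le\Pi(\varphi)\le16\,\kappa(\varphi)^2\bigl(1+\log\kappa(\varphi)\bigr).$$
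*In particular, its price is finite if and only if (2) holds for some $K$.*

*If (2) holds for $K$, set $C=16K^2(1+\log K)$. Then, in every decision problem, every solution $\pi$ of the multilevel model with recourse disutility $u(s)=\tilde\varphi(4s/C)$ satisfies*
$$\mathbb E\,\varphi(S^\pi/C)\le\min_{\pi'}\mathbb E\,\varphi(S^{\pi'}).\tag{4}$$

Together, the two parts give a multilevel model with factor $O(\Pi^4(1+\log\Pi))$, where $\Pi=\Pi(\varphi)$ and the implied constant is universal.

## 3 Performance of Multilevel Models

We compare the multilevel solution with another policy along the trajectories of the latter, as Kleinberg et al. (2016) do for present bias. Here the comparison carries a multiplier that depends on the other policy's accumulated cost.

**Proposition 7** *Let $v$ be convex and nondecreasing on $[0,\infty)$ and differentiable on $(0,\infty)$, with $v(0)=0$. Let $\theta,g\ge0$ be integrable on bounded subintervals of $(0,\infty)$, and suppose that*
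$$v'(t)\le\theta(r)v(t)+g(r)\qquad\text{for all }r,t>0.\tag{5}$$
*Define $\Theta(s)=\int_0^s\theta(r)\,dr$ and $W(s)=\int_0^s e^{\Theta(r)}g(r)\,dr$. If $\pi$ solves the multilevel model with recourse disutility $v$, then $\mathbb E\,v(S^\pi)\le\mathbb E\,W(S^{\pi'})$ for every policy $\pi'$.*

*Proof.* Fix $s,c,z\ge0$. The function
$$r\mapsto e^{\Theta(r)}v(z+s+c-r)+W(r)$$
is absolutely continuous on $[s,s+c]$, and its derivative is nonnegative by (5). Therefore
$$e^{\Theta(s)}v(c+z)+W(s)\le e^{\Theta(s+c)}v(z)+W(s+c).\tag{6}$$

For a history $\eta$, let $R_\eta$ be the remaining cost when $\pi$ is followed from $\eta$, and let $U(\eta)=\mathbb E\,v(R_\eta)$. Suppose that $\eta$ has accumulated cost $s$, and that $\pi'$ takes an action of cost $c$ leading to the random history $\eta'$. Definition 2 gives $U(\eta)\le\mathbb E\,v(c+R_{\eta'})$. By (6),
$$e^{\Theta(s)}U(\eta)+W(s)\le\mathbb E\bigl[e^{\Theta(s+c)}U(\eta')+W(s+c)\bigr].$$
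The expression on the left is thus a submartingale under $\pi'$. It starts at $\mathbb E\,v(S^\pi)$ and ends at $W(S^{\pi'})$. □

**Proposition 8** *If (2) holds for $K$, then (4) holds with $C$ and $u$ as in Theorem 6.*

*Proof.* Set $A=2K(1+\log K)$ and
$$v(t)=A\tilde\varphi(t/A),\qquad\theta(r)=h_K(r)/K,\qquad g(r)=eK\,m(2r).$$
To verify (5), fix $r$ and choose $j$ with $r\le2^j<2r$. Consider a point $t\in(A2^{i-1},A2^i)$ at which $v'(t)>g(r)$, and put $\Delta=\log(m(2^i)/m(2^{i-1}))$. We have $m(2^i)\ge v'(t)>eKm(2^j)$, so $j\le i-1$ and
$$\log\frac{m(2^i)}{Km(2^j)}\ge\max\{1,\Delta-\log K\}\ge\frac{\Delta}{1+\log K}.$$
It follows that
$$\frac{v''(t)}{v'(t)}=\frac{\Delta}{A2^{i-1}}\le\frac{h_K(2^j)}K\le\theta(r).$$

Inequality (5) is immediate wherever $v'\le g(r)$, which includes the point $A2^j$. Since $v'$ is continuous and nondecreasing, the remaining points form an interval $(t_0,\infty)$, possibly empty. On that interval $v'-\theta(r)v$ is nonincreasing, so (5) holds there too.

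By (2),
$$W(s)\le e^{\Theta(2s)}\,eKs\,m(2s)\le\tfrac{eK}{2}\,\varphi(2Ks).$$
By (3), $v(t)\ge2A\,\varphi(t/(4A))$. Since $2A\ge eK/2$, Proposition 7 shows that every multilevel solution $\pi$ for $v$ satisfies
$$\mathbb E\,\varphi\bigl(S^\pi/(4A)\bigr)\le\mathbb E\,\varphi(2KS^{\pi'})$$
for all $\pi'$. Apply this conclusion after dividing all costs by $2K$. Because $C=8KA$ and $v(s/(2K))=Au(s)$, the result is (4). □

The multilevel model has a Markov solution. Letting $K$ decrease to $\kappa(\varphi)$ therefore proves the upper bound in Theorem 6.

## 4 Two Classes of Problems That Require Memory

A *module* is a decision problem with costs in $\{0,1\}$ and two terminal states, *pass* and *stop*. We call each unit cost a *payment* and write $N$ for the number of payments. In Section 5, passing will lead to larger costs, so it is undesirable.

In each module below, a policy with memory obtains a low passing probability while paying at most once. A Markov policy can match that probability only by risking many payments.

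### 4.1 A recursive module

The first module asks the decision maker to call a subproblem exactly once at each level of a recursion. A Markov policy cannot tell whether it has already made the call. The construction is motivated by critical branching processes, which rarely survive for long but are large when they do.

**Proposition 9** *Let $k\ge1$ be an integer and $\sigma=1/(200k)$. There is a module in which*

1. *some policy has $N\le1$ and $\mathrm P\{\text{pass}\}\le(1-\sigma)/4$;*
2. *every Markov policy has $\mathrm P\{\text{pass}\}+\sigma\,\mathbb E[N\mathbf 1_{\{N>k\}}]\ge1/4$.*

*Proof.* Set $\varepsilon=1/(100k)$, $n=400k$, $\lambda=n^{-2}$, and $M=8n$. We define subproblems $\mathcal G_0,\dots,\mathcal G_n$, each of which either *returns* or is *interrupted*.

- In $\mathcal G_0$, one payment is made. An interruption then occurs with probability $\varepsilon$, and otherwise $\mathcal G_0$ returns.
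- The subproblem $\mathcal G_{i+1}$ has sites $1,\dots,M$ and starts at a uniformly random site. At every site one may *leave*, in which case $\mathcal G_{i+1}$ returns.
- At a site $x<M$ one may instead *call*. The call is interrupted with probability $\lambda$. Otherwise it enters a copy of $\mathcal G_i$ belonging to $x$ alone. If that copy returns, the process moves to site $x+1$.

The module runs $\mathcal G_n$, and an interruption at any depth ends the whole run. The module then passes with probability $1/2$ after an interrupted call, $0$ after an interruption following a payment, and $1/4$ if $\mathcal G_n$ returns. Write $y_{\rm call}$ and $y_{\rm pay}$ for the probabilities of the two kinds of interruption. Every policy satisfies
$$\mathrm P\{\text{pass}\}=\tfrac14(1+y_{\rm call}-y_{\rm pay}),\qquad y_{\rm pay}=\varepsilon\,\mathbb EN.\tag{7}$$

For part 1, call at the entry site whenever possible, and leave at the next site. This policy makes at most $n$ calls and at most one payment. Thus $y_{\rm call}\le n\lambda=\varepsilon/4$. It pays with probability at least $1-n/M-n\lambda\ge3/4$. By (7), it passes with probability at most $(1-\varepsilon/2)/4=(1-\sigma)/4$.

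For part 2, fix a Markov policy. For any copy of $\mathcal G_i$, started at its entrance, let $y$ be the probability of interruption and $a$ the probability of returning after at least one payment. We claim that
$$y\ge\mu_iF(a),\qquad\text{where }\ \mu_i=\lambda i^2/49,\quad F(x)=x+x^2/2.\tag{8}$$
The function $F$ is increasing and convex on $[0,1]$. For $x,x'\in[0,1]$ it satisfies
$$F(x+x'-xx')\le F(x)+F(x'),\qquad F(xx')\le xF(x').\tag{9}$$

The claim is trivial for $i=0$. Assume it for some $i<n$, and consider a copy of $\mathcal G_{i+1}$. Its sites split into blocks, each consisting of consecutive calling sites followed by one leaving site. In a block of length $L$, label the sites by their distance $\ell=0,\dots,L-1$ from the leaving site. Let $y_\ell,a_\ell$ be the two probabilities when the process starts at site $\ell$. In particular, $y_0=a_0=0$.

For $\ell\ge1$, let $y,a$ refer to the copy of $\mathcal G_i$ at that site, and put $z=1-y$. Then
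$$\begin{aligned}
y_\ell&=\lambda+(1-\lambda)(y+zy_{\ell-1}),\\
a_\ell&=(1-\lambda)\bigl(a(1-y_{\ell-1})+(z-a)a_{\ell-1}\bigr)\le(1-\lambda)(a+za_{\ell-1}-aza_{\ell-1}).
\end{aligned}$$
By (9), $F(a_\ell)\le(1-\lambda)(F(a)+zF(a_{\ell-1}))$. The induction hypothesis now gives
$$y_\ell-\mu_iF(a_\ell)\ge\lambda+(1-\lambda)z\bigl(y_{\ell-1}-\mu_iF(a_{\ell-1})\bigr).$$
Since $1-y_\ell=(1-\lambda)z(1-y_{\ell-1})$, induction on $\ell$ yields
$$y_\ell\ge\mu_iF(a_\ell)+\lambda\ell(1-y_\ell).\tag{10}$$

Let $\bar y,\bar a$ be the averages over the block. We show that $\bar y\ge\mu_{i+1}F(\bar a)$. This is clear if $L=1$. It is also clear if $\bar y\ge1/4$, because $\mu_{i+1}\le1/49$ and $F\le3/2$.

In the remaining case, the average of $\ell(1-y_\ell)$ is at least $(L-1)(1/2-\bar y)\ge(L-1)/4$. Because $a_0=0$, the Cauchy–Schwarz inequality shows that the average of $a_\ell^2$ is at least $\bar a^2+\bar a^2/(L-1)$. Averaging (10) gives
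$$\bar y\ge\mu_iF(\bar a)+\frac{\mu_i\bar a^2}{2(L-1)}+\frac{\lambda(L-1)}4.$$
If $i=0$, the last term alone exceeds $\mu_1F(\bar a)$. If $i\ge1$, the arithmetic–geometric mean inequality bounds the sum of the last two terms below by
$$\frac{\lambda i\,\bar a}{7\sqrt2}\ \ge\ \frac{3\lambda i}{49}\cdot\frac{3\bar a}2\ \ge\ (\mu_{i+1}-\mu_i)F(\bar a).$$
Thus every block satisfies the required inequality. Averaging over blocks with weights $L/M$ and using the convexity of $F$ proves (8).

At the top level, $\mu_n=1/49$, so $\mathrm P\{N\ge1\}\le a+y\le50(y_{\rm call}+y_{\rm pay})$. Write $\tau=\mathbb E[N\mathbf 1_{\{N>k\}}]$. Then
$$y_{\rm pay}\le\varepsilon\bigl(k\,\mathrm P\{N\ge1\}+\tau\bigr)\le\tfrac12(y_{\rm call}+y_{\rm pay})+\varepsilon\tau.$$
Hence $y_{\rm pay}-y_{\rm call}\le2\varepsilon\tau=4\sigma\tau$, and part 2 follows from (7). □

### 4.2 A module with long jumps

The recursive module gives memory a small advantage in passing probability. For rapidly growing disutilities we also need a large advantage. The next construction uses jumps on many scales, so that a Markov policy cannot cheaply end all long runs of payments. The idea comes from the acyclic graphs with robust long paths of Erdős, Graham, and Szemerédi (1975), and from the nearly symmetric acyclic graphs of Charikar, Makarychev, and Makarychev (2007).

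**Proposition 10** *Let $k\ge2$ be even and $q\in(0,1)$. There is a module in which*

1. *some policy has $N\le1$ and $\mathrm P\{\text{pass}\}\le q$;*
2. *every Markov policy has $\mathrm P\{\text{pass}\}\ge1/4$ or $\mathrm P\{N\ge k\}\ge(q/4)^k$.*

*Proof.* Let $R$ be a large integer, $H=\sum_{d=1}^R1/d$, and $M=8R$. The module starts at a uniformly random site in $\{1,\dots,M\}$. At each site one may pass or *play*. Playing leads to stop with probability $1-q$. Otherwise one makes a payment and moves forward $d\in\{1,\dots,R\}$ sites, with conditional probability $1/(dH)$. Moving beyond $M$ leads to stop. Playing once and then passing proves part 1.

Let $G$ be the set of sites at which a Markov policy plays. If $|G|\le3M/4$, the policy passes with probability at least $1/4$. Suppose that $|G|>3M/4$. Let $P$ be the matrix of conditional jump probabilities restricted to $G\times G$, and let $Q=(P+P^\top)/2$. Both matrices are nonnegative with row and column sums at most one, so their Euclidean operator norms are at most one.

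The matrix $P-Q$ is a compression of a convolution operator on $\ell^2(\mathbb Z)$ whose Fourier multiplier has absolute value
$$\frac1H\left|\sum_{d=1}^R\frac{\sin d\xi}{d}\right|.$$
These sine sums are bounded uniformly in $R$ and $\xi$ (Zygmund 1959). Thus $\|P^k-Q^k\|\le k\|P-Q\|\le2^{-k}/3$ for all sufficiently large $R$, independently of $G$.

Summed over starting sites in $G$, the probability of jumping to a site outside $G$ is at most $M-|G|$, and that of jumping beyond $M$ is at most $R$. The unit vector $f=|G|^{-1/2}\mathbf 1$ therefore satisfies
$$f^\top Qf=f^\top Pf\ge1-\frac{M-|G|+R}{|G|}\ge\frac12.$$
Since $Q$ is symmetric and $k$ is even, the spectral theorem and Jensen's inequality give $f^\top Q^kf\ge2^{-k}$. Consequently,
$$\mathrm P\{N\ge k\}\ge q^k\frac{|G|}M f^\top P^kf\ge q^k\cdot\frac34\cdot\frac23\,2^{-k}\ge(q/4)^k.\qquad\square$$

## 5 A Lower Bound for All Markov Policies

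We now connect modules in series, with geometrically increasing payments. Their advantages in passing probability multiply, and a bound on the price limits the size of the product.

Throughout this section, fix an integer $C\ge1$ and a number $s_0>0$ such that every decision problem satisfies
$$\min_{\pi\text{ Markov}}\mathbb E\,\varphi(S^\pi/C)\le\max\Bigl\{\min_\pi\mathbb E\,\varphi(S^\pi),\ \varphi(s_0)\Bigr\}.\tag{11}$$
The extra term $\varphi(s_0)$ will be useful in Section 6. Put $D=2C$ and $b_j=8^js_0$ for $j\ge0$.

**Definition 11** (ADMISSIBLE ADVANTAGE) *A number $\sigma\in[0,1)$ is* admissible at scale $b$ *if there is a module in which some policy has $N\le1$ and $\mathrm P\{\text{pass}\}\le(1-\sigma)/4$, while every Markov policy satisfies*
$$4U\,\mathrm P\{\text{pass}\}+\mathbb E\,\varphi(bN/D)\ge U\qquad\text{whenever }U\ge0\text{ and }\sigma U\le8\varphi(b).\tag{12}$$

Zero is always admissible, by a cost-free module that passes with probability $1/4$.

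**Proposition 12** *Assume (11). If $\sigma_j$ is admissible at scale $b_j$ for $0\le j<J$, then*
$$\sum_{j<J}\log\frac1{1-\sigma_j}\le\Gamma_J,\qquad\text{where }\ \Gamma_J=\log\frac{2\varphi(Db_{J+1})}{\varphi(b_{J+1})}.$$

*Proof.* Set $U_J=\varphi(b_{J+1})$ and, working backward,
$$U_j=\min\{8\varphi(b_j)/\sigma_j,\ U_{j+1}/4\},$$
where the first entry is infinite if $\sigma_j=0$.

Form a problem with parts $0,\dots,J$. For $j<J$, part $j$ is the module for $\sigma_j$, with payments of size $b_j$. After passing it, one proceeds to part $j+1$ with probability $4U_j/U_{j+1}\le1$. In every other case the problem ends. Part $J$ consists of one unavoidable cost $Db_{J+1}$.

Under any Markov policy, the cost $S$ incurred from the entrance of part $j$ onward satisfies $\mathbb E\,\varphi(S/D)\ge U_j$. This is an equality for $j=J$. For smaller $j$ it follows by backward induction from the superadditivity in (1) and from (12).

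Now use in each module the policy that pays at most once. Writing $p_j=\prod_{i<j}(1-\sigma_i)$, this policy reaches part $j$ with probability at most $p_jU_0/U_j$. Its total cost $S^*$ is at most twice its largest single cost. Therefore
$$\mathbb E\,\varphi(S^*/2)\le U_0\left(\sum_{j<J}p_j\alpha_j+p_J\frac{\varphi(Db_{J+1})}{\varphi(b_{J+1})}\right),\qquad\text{where }\ \alpha_j=\frac{\varphi(b_j)}{U_j}.\tag{13}$$

Extend the sequences by setting $\sigma_J=1$ and $\sigma_j=0$ for $j>J$. Since $\varphi(b_{j+1})\ge8\varphi(b_j)$, we have $\alpha_J\le\sigma_J/8$ and $\alpha_j\le\sigma_j/8+\alpha_{j+1}/2$. Hence
$$\alpha_j\le\frac18\sum_{n\ge0}2^{-n}\sigma_{j+n}\le\frac14.$$
For each $n\ge0$, telescoping gives
$$\sum_jp_j\sigma_{j+n}\le\sum_jp_{j+n}\sigma_{j+n}+\sum_j(p_j-p_{j+n})\le1+n.$$
The sum in (13) is thus at most $\frac18\sum_n(n+1)2^{-n}=1/2$.

Apply (11) to this problem with all costs halved. Since $U_0\ge4\varphi(s_0)$, we obtain $U_0\le\mathbb E\,\varphi(S^*/2)$. The last term inside the parentheses in (13) must then be at least $1/2$, which is the assertion. □

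**Proposition 13** *Assume (11), and let $K=4\cdot10^5D^2$. Then*
$$\int_{s_0}^sh_K(r)\,dr\le K\log\frac{\varphi(Ks)}{\varphi(s)}\qquad\text{for all }s>s_0.$$

*Proof.* Let $\Lambda_j=\log m(b_j)$, and define
$$n_j=\min\{n\ge1:\Lambda_{j+n}-\Lambda_j\ge\log(32D)\},\qquad G_j=\sup_{n\ge1}8^{-n}(\Lambda_{j+n}-\Lambda_j),$$
with $n_j=\infty$ if the set is empty. We bound these quantities with the two modules in turn.

Suppose that $n=n_j$ is finite, and take $k=D8^n$ in Proposition 9. With $\tau=\mathbb E[N\mathbf 1_{\{N>k\}}]$, we have
$$\mathbb E\,\varphi(b_jN/D)\ge(b_j/D)\,m(b_{j+n})\,\tau\ge32\varphi(b_j)\tau.$$
If $\sigma U\le8\varphi(b_j)$, part 2 of that proposition gives $4U\,\mathrm P\{\text{pass}\}\ge U-32\varphi(b_j)\tau$. Thus $\sigma=8^{-n_j}/(200D)$ is admissible at scale $b_j$. By Proposition 12,
$$\sum_{j<J}8^{-n_j}\le200D\,\Gamma_J.\tag{14}$$

Next, let $n\ge1$ and $k=D8^n$, and suppose that $x=(\Lambda_{j+n}-\Lambda_j)/k-3$ is at least one. Take $q=e^{-x}/4$ in Proposition 10, and set $\sigma=1-e^{-x}\ge1/2$. Only values $U\le16\varphi(b_j)$ then occur in (12). That inequality is immediate if $\mathrm P\{\text{pass}\}\ge1/4$. Otherwise, since $k\ge16$,
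$$\mathbb E\,\varphi(b_jN/D)\ge(e^{-x}/16)^k\varphi(b_{j+n})=8^n(e^3/16)^k\varphi(b_j)\ge16\varphi(b_j).$$
So $\sigma$ is admissible at scale $b_j$. Taking suprema over $n$ at the scales where $G_j>4D$, Proposition 12 gives
$$\sum_{j<J}[G_j-4D]_+\le D\,\Gamma_J.\tag{15}$$
In particular, every $G_j$ is finite.

It remains to deduce the integral bound. Define
$$H_j=\sup_{n\ge1}8^{-n}\bigl[\Lambda_{j+n}-\Lambda_j-\log(32D)\bigr]_+.$$
Since $K\ge32D$, considering $t\in(b_{j+n-1},b_{j+n}]$ in the definition of $h_K$ shows that $b_jh_K(b_j)\le8H_j$. Consequently,
$$\int_{b_j}^{b_{j+1}}h_K(r)\,dr\le56H_j.\tag{16}$$

Put $e_i=8[G_i-4D]_+$, so that $\Lambda_{i+1}-\Lambda_i\le32D+e_i$. Fix $j<J$. Only indices $n\ge n_j$ contribute to $H_j$. For such $n$, the minimality of $n_j$ gives
$$\begin{aligned}
\Lambda_{j+n}-\Lambda_j-\log(32D)&\le\sum_{i=j+n_j-1}^{j+n-1}(\Lambda_{i+1}-\Lambda_i)\\
&\le32D(n-n_j+1)+\sum_{i=j}^{\min\{J,\,j+n\}-1}e_i+[\Lambda_{j+n}-\Lambda_J]_+,
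\end{aligned}$$
where the last term accounts for the indices $i\ge J$. Multiplying by $8^{-n}$ and taking the supremum, we obtain
$$H_j\le32D\,8^{-n_j}+\sum_{i=j}^{J-1}8^{j-i-1}e_i+8^{j-J}G_J.$$
Sum over $j<J$, and apply (14) and (15) with $J+1$ in place of $J$. Since $D\ge2$ and $\Gamma_{J+1}\ge\log4>1$,
$$\sum_{j<J}H_j\le6400D^2\,\Gamma_{J+1}+\tfrac87D\,\Gamma_{J+1}+\tfrac47D\le6401D^2\,\Gamma_{J+1}.\tag{17}$$

Finally, choose $J\ge1$ with $b_{J-1}<s\le b_J$. Then $s\le b_{J+2}\le512s$, so (1) gives
$$\Gamma_{J+1}\le\log\frac{\varphi(1024Ds)}{\varphi(s)}\le\log\frac{\varphi(Ks)}{\varphi(s)}.$$
The result follows from (16) and (17), because $56\cdot6401<4\cdot10^5$. □

*Proof of Theorem 6.* Section 3 established everything except the lower bound. Suppose that $\Pi(\varphi)$ is finite, and take $C=\lfloor\Pi(\varphi)\rfloor+1\le2\Pi(\varphi)$. Then (11) holds for every $s_0>0$. Letting $s_0$ decrease to zero in Proposition 13 proves (2) with $K=16\cdot10^5C^2\le10^7\,\Pi(\varphi)^2$. □

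## 6 Examples and Coherent Risk Measures

### 6.1 Four growth regimes

If two disutilities are within a factor $a$ of each other, (1) shows that their prices are within a factor $a^2$. For disutilities with $\inf m>0$, finiteness of the price therefore depends only on the values at large $s$.

**Corollary 14** *The price of $s^p$ is infinite for every $p>1$. Moreover, let $\varphi$ be a disutility with $\inf m>0$, and let $a>0$.*

1. *If $\varphi(s)=s^p$ for large $s$, with $p>1$, then $\Pi(\varphi)=\infty$.*
2. *If $\varphi(s)=s\exp(s^a)$ for large $s$, then $\Pi(\varphi)<\infty$ if and only if $a\le1$.*
3. *If $\varphi(s)=s\exp((\log s)^a)$ for large $s$, then $\Pi(\varphi)<\infty$ if and only if $a<1$.*

*Proof.* For the first assertion and part 1, choose $t=(eK)^{1/(p-1)}r$. This gives $h_K(r)\ge(eK)^{-1/(p-1)}/r$ for large $r$. The left side of (2) is unbounded, while the right side is eventually constant.

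For part 2, we may take $m(s)=\exp(s^a)$ everywhere. If $a>1$, then $h_K=\infty$. If $a\le1$, only $t>r$ contributes to the supremum, and $h_K(r)\le r^{a-1}$. The left side of (2) is at most $s^a/a$, and the right side is at least $K(K^a-1)s^a$. Thus (2) holds for large $K$.

For part 3, we may take $m(s)=\exp([\log s]_+^a)$. Write $r=e^x$ with $x>0$, and $t=re^d$ with $d>0$. Then $\log(m(t)/m(r))=(x+d)^a-x^a$.

If $a<1$, this difference is at most $\min\{1+d,\,dx^{a-1}\}$. For $K\ge e$, only $d\ge x^{1-a}$ contributes, so
$$r\,h_K(r)\le(1+x^{1-a})\exp(-x^{1-a}).$$
The right side is integrable in $x$, and $h_K\le1$ on $(0,1]$. Hence $\int_0^\infty h_K$ is bounded uniformly in $K\ge e$. The right side of (2) is at least $K\log K$, so (2) holds for large $K$.

If $a\ge1$, take $d=1+\log K$. For $x\ge1$ this gives $r\,h_K(r)\ge x^{a-1}/(eK)$. The left side of (2) grows at least in proportion to $(\log s)^a$, whereas the right side is $O((\log s)^{a-1})$. □

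### 6.2 Risk measures of Orlicz type

Let $\varphi$ be a convex disutility with $\varphi(1)=1$, and let
$$\|Z\|_\varphi=\inf\{a>0:\mathbb E\,\varphi(|Z|/a)\le1\}.$$
We say that a law-invariant coherent risk measure $\rho$ is *of Orlicz type* $\varphi$ if $\rho(Z)$ lies between two fixed positive multiples of $\|Z\|_\varphi$ for all finitely supported $Z\ge0$.

Every such $\varphi$ occurs. The generalized mean-semideviation
$$\rho(Z)=\mathbb EZ+\gamma\,\bigl\|[Z-\mathbb EZ]_+\bigr\|_\varphi,\qquad\gamma\in(0,1],\tag{18}$$
is coherent and lies between $\gamma\|Z\|_\varphi$ and $2\|Z\|_\varphi$ for $Z\ge0$. For $\varphi(s)=s^p$, it is the mean-semideviation of order $p$ (Ogryczak and Ruszczyński 2001). The higher-moment measure of Krokhmal (2007),
$$\rho(Z)=\inf_t\bigl\{t+\alpha^{-1}\|[Z-t]_+\|_p\bigr\},\qquad\alpha\in(0,1),\tag{19}$$
is also of type $s^p$. For $Z\ge0$ it lies between $\min\{1,\alpha^{-1}-1\}\|Z\|_p$ and $\alpha^{-1}\|Z\|_p$.

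**Proposition 15** *Let $\rho$ be of Orlicz type $\varphi$, and let $\psi(s)=\max\{s,\varphi(s)\}$. There is a finite $C$ such that*
$$\min_{\pi\text{ Markov}}\rho(S^\pi)\le C\min_\pi\rho(S^\pi)$$
*in every decision problem if and only if $\kappa(\psi)<\infty$. In that case, a bounded ratio is achieved by every solution of a multilevel model whose recourse disutility is $\tilde\psi$ with its argument rescaled by one problem-dependent constant.*

*Proof.* If $Z\ge0$ and $\mathbb E\,\varphi(Z)\le1$, Jensen's inequality gives $\mathbb EZ\le1$, and hence $\mathbb E\,\psi(Z/2)\le1$. Thus $\|Z\|_\varphi\le\|Z\|_\psi\le2\|Z\|_\varphi$, and we may replace $\rho$ by $\|\cdot\|_\psi$.

Suppose that $\kappa(\psi)<\infty$, and let $a=\min_\pi\|S^\pi\|_\psi$. If $a>0$, apply (4) with all costs divided by $a$. Every multilevel solution then has $\mathbb E\,\psi(S^\pi/(Ca))\le1$, as required. If $a=0$, (4) gives $S^\pi=0$ directly.

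Conversely, suppose that the ratio for $\|\cdot\|_\psi$ is at most an integer $C$. Given a problem, let $V=\min_\pi\mathbb E\,\psi(S^\pi)$. Add an initial lottery that enters the problem with probability $1/\max\{V,1\}$ and otherwise ends at no cost. The new optimal norm is at most one. Some Markov policy therefore has $\mathbb E\,\psi(S^\pi/C)\le\max\{V,1\}$ in the original problem. This is (11) for $\psi$, with $s_0=1$.

Let $m$ and $h_K$ now refer to $\psi$. Proposition 13 supplies a $K$ for which the integral over $[1,s]$ obeys the bound in (2). In particular, $h_K(2)<\infty$. Since $m=1$ on $(0,1]$, we have $h_{K'}\le h_K(2)$ on that interval whenever $K'\ge Km(2)$. If also $K'\ge K+h_K(2)$, then for all $s>0$,
$$\int_0^sh_{K'}(r)\,dr\le h_K(2)+K\log\frac{\psi(Ks)}{\psi(s)}\le K'\log\frac{\psi(K's)}{\psi(s)},$$
because the last logarithm is at least one. Hence $\kappa(\psi)<\infty$. □

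**Corollary 16** *Let $p>1$. For the mean-semideviation (18) of order $p$, and for the higher-moment measure (19), the ratio between the best Markov value and the optimal value is unbounded over decision problems.*

*Proof.* Combine Proposition 15, Theorem 6, and part 1 of Corollary 14. □

The order-one mean-semideviation studied by Eckstein et al. (2014) behaves differently. On nonnegative costs it lies between $\mathbb EZ$ and $(1+\gamma)\mathbb EZ$, so its ratio is at most $1+\gamma$. Any increase of the order above one makes the ratio unbounded.

## 7 Modeling Implications and Concluding Remarks

For expected disutility of nonnegative total cost, multilevel modeling obtains a horizon-independent guarantee whenever any method producing Markov policies can. The modeler needs no stage-dependent or state-dependent preferences. It suffices to smooth the target disutility and apply it to a scaled-down version of the remaining cost.

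When condition (2) fails, redesigning the recourse objectives cannot provide such a guarantee as long as the solutions remain Markov. Decisions must then depend on the past, for example through accumulated cost. This is already so for quadratic disutility.

The results have several limits. They are worst-case statements, and the problems of Section 4 have very long horizons. They also concern the quality of plans, and do not remove the computational difficulty established by Eckstein et al. (2014). Theorem 6 determines the price only up to a polynomial, and we have not optimized its constants. We do not know whether the best multilevel model is always within a universal constant of the price. Finally, Proposition 15 covers coherent risk measures of Orlicz type, and a characterization for all law-invariant coherent risk measures remains open.
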